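# Sharp Limits of Global Optimality in Generalized Bradley-Terry Models with Home-field Advantage, Ties, and Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Bradley-Terry model of Huang, Weng, and Lin estimates individual skill from games between teams. If every individual takes part in every game, all stationary points of the likelihood are globally optimal. For such games, we determine how much of this guarantee survives in three extensions of the model, measuring fit by the Kullback-Leibler distance. With a fixed home-field or tie parameter $\theta\ge1$, the worst-case loss at a stationary point is an explicit factor $\sigma(\theta)$, which equals one exactly when $\theta\le2$. For every fixed rational $\theta>2$, global optimization is NP-hard but has a polynomial-time approximation scheme. With individual weights in a fixed interval $[1,w]$, the worst-case factor at a stationary point is $w^2$, and a convex program achieves $w$. Under the exponential time hypothesis, no polynomial-time algorithm achieves a constant below $w$, even for one-against-the-rest games. Under the same hypothesis, quasi-polynomial time is necessary and sufficient for every constant strictly between $1$ and $w$.

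**Keywords:** Bradley-Terry model, Team comparisons, Local minima, Hardness of approximation

## 1. Introduction

Huang, Weng, and Lin (2006), abbreviated HWL below, assign skills $p_1,\ldots,p_k$ to $k$ individuals and model a game between disjoint teams by

$$P(I^+\text{ beats }I^-)=\frac{\sum_{j\in I^+}p_j}{\sum_{j\in I^+\cup I^-}p_j}.\tag{1}$$

They fit the model by a multiplicative iteration whose limit points are stationary under a connectivity assumption. Call a game *full* if $I^+\cup I^-=\{1,\ldots,k\}$. Their Theorem 4 shows that the iteration reaches the global optimum if all games are full. This case includes the one-against-the-rest and dense codes of multi-class classification. It is the only case of their theorem that allows a team to have several members.

Section 7 of HWL adds individual weights, a home-field advantage, and ties to (1). The iteration carries over, but global optimality for full games is not established. For weights, HWL point out that it may fail. We ask how far from optimal the iteration can end in these three models, and whether another efficient method can do better.

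Table 1 gives the answers. Each entry is a worst-case factor relative to the smallest attainable Kullback-Leibler (KL) distance between observed and fitted outcome probabilities.

**Table 1:** Guarantees for full games, with $\theta$ or $w$ fixed.

| Model | Stationary points | Polynomial-time algorithms |
|---|---|---|
| No extension (HWL) | $1$ | $1$ |
| Home field or ties, $1\le\theta\le2$ | $1$ | $1$ |
| Home field or ties, $\theta>2$ | exactly $\sigma(\theta)>1$, see (6) | every constant above $1$; $1$ is NP-hard |
| Weights in $[1,w]$, $w>1$ | exactly $w^2$ | exactly $w$, assuming ETH |

Here ETH is the exponential time hypothesis (Impagliazzo and Paturi, 2001): for some $\delta>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$.

For games between single individuals, Hunter (2004) proves global convergence for the home-field and tie models. Their log-likelihoods are concave in the logarithms of the parameters, a property that teams lack. For team games, Caron and Doucet (2012) give latent-variable algorithms, and Coyette et al. (2026) propose other updating rules. Minimizing a general sum of ratios is known to be NP-hard (Freund and Jarre, 2001), but that result gives no threshold for the present models. We know of no earlier approximation guarantee or lower bound for the three extensions.

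Several tools are borrowed. Our bounds for stationary points follow the local smoothness method for congestion games (Roughgarden and Schoppmann, 2015). Our approximation schemes enumerate small samples from an unknown optimum, as in Althöfer (1994), Lipton et al. (2003), and Barman's (2015) use of Maurey's lemma. Forcing integrality with a concave objective is classical (Sahni, 1974). The ETH bound starts from the hardness of free games (Aaronson et al., 2014), whose technique Braverman et al. (2015) applied to Nash equilibria.

Section 2 defines the models and the measures of optimality. Section 3 treats home-field advantage and ties, Section 4 treats weights, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Models and Measures of Optimality

All games in this paper are full. The vector $\mathbf p$ lies in the probability simplex $\Delta\subset R^k$, and logarithms are natural.

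### 2.1 Three Extensions

An instance lists $m$ games. Game $i$ splits the individuals into nonempty teams $I_i^+$ and $I_i^-$ and has a nonnegative count for each outcome. These counts sum to $n_i>0$. The same split may be listed more than once. Put $x_i=\sum_{j\in I_i^+}p_j$. The models of HWL are as follows.

1. *Home-field advantage* (after Agresti, 1990). Team $I_i^+$ wins with probability $\theta x_i/(\theta x_i+1-x_i)$. Games at different venues are listed separately. Exchanging the names of the teams replaces $\theta$ by $1/\theta$, so we take $\theta\ge1$.

2. *Ties* (after Rao and Kupper, 1967). For $\theta>1$, teams $I_i^+$ and $I_i^-$ win with probabilities
$$\frac{x_i}{x_i+\theta(1-x_i)}\quad\text{and}\quad\frac{1-x_i}{\theta x_i+1-x_i}.$$
The probability of a tie is $\theta^2-1$ times their product.

3. *Weighted individual skill.* Given $w_{ij}\in[1,w]$, team $I_i^+$ wins with probability
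$$\pi_i(\mathbf p)=\frac{\sum_{j\in I_i^+}w_{ij}p_j}{s_i(\mathbf p)},\qquad s_i(\mathbf p)=\sum_{j=1}^kw_{ij}p_j\in[1,w].$$

The parameter $\theta$ is held fixed, except in Section 3.3.

Let $K_i(\mathbf p)$ be the KL distance from the observed outcome frequencies of game $i$ to the model probabilities. We study

$$D(\mathbf p)=\sum_{i=1}^mn_iK_i(\mathbf p),\qquad D^*=\min_{\mathbf p\in\Delta}D(\mathbf p).\tag{2}$$

This is the criterion that HWL use for probability estimates. It differs from the negative log-likelihood $l(\mathbf p)$ by a constant, so the two have the same minimizers. A point $\mathbf p$ is *stationary* if $D(\mathbf p)<\infty$ and

$$\nabla D(\mathbf p)^T(\mathbf y-\mathbf p)\ge0\quad\text{for all }\mathbf y\in\Delta.\tag{3}$$

### 2.2 The Iterative Procedure

In each model, $l$ extends to a scale-invariant function of positive $\mathbf p$. It is a combination of logarithms of linear forms with nonnegative coefficients. Write $\partial l/\partial p_s=B_s-A_s$, where $A_s$ comes from the numerators of the outcome probabilities and $B_s$ from the denominators. The HWL iteration cycles through $s$, replaces $p_s$ by $p_sA_s/B_s$, and normalizes.

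The following condition implies the connectivity assumption of HWL. All our lower bounds hold under it, and our approximation guarantees do not need it.

**Assumption 1** *Each individual, playing alone against all the others, has a positive count of wins.*

Call an instance a *$c$-trap* if it satisfies Assumption 1 and some closed ball $U$ of $\Delta$ has three properties:

- $\min_UD>cD^*$;
- $U$ contains a local minimum of $D$ on $\Delta$;
- from a nonempty open set of starting points, the HWL iteration never leaves $U$.

The next lemma lets us build traps using games as constraints.

**Lemma 1** *Let $D_0$ and $E$ be the functions (2) of two lists of games in the same model, and let $Z=\{\mathbf p\in\Delta:E(\mathbf p)=0\}$. Suppose that $\mathbf p^\circ$ is a strict local minimum of $D_0$ on $Z$, that $\mathbf y\in Z$, and that $0<cD_0(\mathbf y)<D_0(\mathbf p^\circ)<\infty$. Then a $c$-trap is obtained by joining the two lists, rescaling the counts of the second, and adding $k$ one-against-the-rest games.*

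Appendix A contains the proof.

### 2.3 Approximation Algorithms

In statements about running time, $\theta$ and $w$ are fixed rationals, weights are rational, and counts are integers written in unary. The input length is $n$, and $N=\sum_in_i$. A deterministic algorithm has *ratio $c$* if it always returns $\mathbf p\in\Delta$ with

$$D(\mathbf p)\le cD^*+1.$$

Multiplying all counts by a common factor replaces the additive $1$ by any inverse polynomial.

For $0<\eta\le1/2$, replace $\mathbf y$ by $\mathbf y^\eta=(1-\eta)\mathbf y+\eta\mathbf 1/k$. Each numerator form keeps at least a fraction $1-\eta$ of its value. Each denominator form grows by a factor of at most $1+O(\eta)$. Hence

$$D(\mathbf y^\eta)\le D(\mathbf y)+O(N\eta).\tag{4}$$

This has two consequences.

First, algorithms may work on $\Delta_\eta=\{\mathbf p\in\Delta:p_j\ge\eta/k\ \forall j\}$ with $\eta$ inverse polynomial. On this set, the convex functions used below have gradients with polynomially bounded Lipschitz constants. For such a function $H$ on a rational polytope, the Frank-Wolfe method finds in polynomial time a point $\mathbf p$ with $\nabla H(\mathbf p)^T(\mathbf y-\mathbf p)\ge-\eta$ for all feasible $\mathbf y$ (Jaggi, 2013). In particular, $H(\mathbf p)\le\min H+\eta$. This is what we mean by minimizing a convex function.

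Second, adding one win for each individual against the rest raises $D^*$ by $O(k\log(kN))$, as (4) with $\eta=1/(2N)$ shows. A reduction with an inverse polynomial gap can absorb this increase by first multiplying its counts by a polynomial. We therefore omit Assumption 1 when describing reductions.

## 3. Home-field Advantage and Ties

In both models, a single game lost by $I^+$ contributes

$$f_\theta(x)=\log\Big(1+\frac{\theta x}{1-x}\Big)=\log(1+(\theta-1)x)-\log(1-x)\tag{5}$$

to $D$, where $x$ is the skill of $I^+$. This one function determines the worst case over all data.

### 3.1 Quality of Stationary Points

Define

$$\lambda(\theta)=\sup_{0<x<1}\frac{f_\theta(x)}{xf_\theta'(x)},\qquad\rho(\theta)=\sup_{0<x<1}\frac{\theta x}{f_\theta(x)},\qquad\sigma(\theta)=\lambda(\theta)\rho(\theta).\tag{6}$$

**Theorem 2** *Consider full games in the home-field model or the tie model, with $\theta$ fixed.*

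1. *Every stationary point satisfies $D(\mathbf p)\le\sigma(\theta)D^*$.*
2. *For every $0<c<\sigma(\theta)$ there is a $c$-trap.*
3. *We have $\sigma(\theta)=1$ for $1\le\theta\le2$ and $\sigma(\theta)>1$ for $\theta>2$. Moreover, $\sigma(\theta)/\theta\to1$ as $\theta\to\infty$.*

See Appendix B for the proof. As a numerical example, $\sigma(3)\approx1.14$.

The threshold can be read in terms of two equally skilled teams. Global optimality holds for all data exactly as long as the favored side wins with probability at most $2/3$, or a tie has probability at most $1/3$.

### 3.2 Other Methods to Minimize the KL Distance

The same threshold applies to all efficient algorithms.

**Theorem 3** *Consider full games in the home-field model or the tie model, with a fixed rational $\theta$.*

1. *If $\theta\le2$, ratio $1$ is achievable in polynomial time.*
2. *If $\theta>2$, achieving ratio $1$ is NP-hard, even under Assumption 1.*
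3. *For every $\theta$ and every fixed $c>1$, ratio $c$ is achievable in polynomial time.*

Parts 1 and 2 are proved in Appendix C, and part 3 in Appendix D. By part 3, the hardness in part 2 cannot be extended to a constant factor above one unless P = NP.

### 3.3 Estimating the Parameter

HWL estimate $\theta$ together with $\mathbf p$. At a stationary point $(\mathbf p,\theta)$ of that joint problem, Theorem 2 compares $\mathbf p$ with the best skills for the same $\theta$. In the home-field model, no finite factor holds across different values of $\theta$, even near one.

**Theorem 4** *For every $\theta_0>1$ there is a home-field instance with four individuals and one-against-the-rest games, satisfying Assumption 1, with the following property. The joint minimum of $D$ over $\mathbf p\in\Delta$ and $\theta>0$ is zero and is attained at $\theta_0$, but $D$ has a local minimum of positive value. The parameter at this local minimum can be made arbitrarily close to $1/\theta_0$.*

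**Proof** Individuals 1 and 2 each play the rest at home, and individuals 3 and 4 each play the rest away. All four have observed winning odds $z$. An exact fit requires
$$p_1=p_2=\frac z{z+\theta},\qquad p_3=p_4=\frac{z\theta}{1+z\theta}.$$
These sum to one if and only if $\theta+1/\theta=1/z-3z$. Choose $z\in(0,1/3)$ so that the solutions are $\theta_0$ and $1/\theta_0$. There are then exactly two exact fits.

Add an away game for individual 1 with observed odds $z/\theta_0^2$. The first fit remains exact and the second does not. Take a small closed ball about the second fit that excludes the first. The four original terms have a positive minimum on its boundary. If the new game has a small enough count, the minimum over the ball is therefore interior, and its value is positive. ∎

## 4. Weighted Individual Skill

For weights, global optimality fails as soon as $w>1$.

### 4.1 Quality of Stationary Points

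**Theorem 5** *Consider full games with weights in $[1,w]$, where $w>1$. Every stationary point satisfies $D(\mathbf p)\le w^2D^*$. For every $0<c<w^2$ there is a $c$-trap with five individuals and only one-against-the-rest games.*

To prove the upper bound, differentiate $\pi_i$:
$$\nabla\pi_i(\mathbf p)^T(\mathbf y-\mathbf p)=\frac{s_i(\mathbf y)}{s_i(\mathbf p)}\big(\pi_i(\mathbf y)-\pi_i(\mathbf p)\big).$$
Since $K_i$ is a nonnegative convex function of $\pi_i$,
$$\nabla K_i(\mathbf p)^T(\mathbf y-\mathbf p)\le\frac{s_i(\mathbf y)}{s_i(\mathbf p)}\big(K_i(\mathbf y)-K_i(\mathbf p)\big)\le wK_i(\mathbf y)-\frac{K_i(\mathbf p)}w.$$
Multiply by $n_i$, sum, and apply (3) with $\mathbf y$ optimal. The traps are constructed in Appendix E.

### 4.2 The Best Polynomial-time Guarantee

The function $s_iK_i$ is convex in $\mathbf p$, because it is the perspective of a convex function composed with a linear map. Thus

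$$G(\mathbf p)=\sum_in_is_i(\mathbf p)K_i(\mathbf p)\tag{7}$$

is convex and satisfies $D\le G\le wD$. Minimizing $G$ proves the first half of the next theorem.

**Theorem 6** *Fix a rational $w>1$. For full games with weights in $[1,w]$, ratio $w$ is achievable in polynomial time. Every fixed ratio $c>1$ is achievable in time $n^{O(\log n)}$.*

Both the factor $w$ and the exponent $\log n$ are essentially optimal.

**Theorem 7** *Assume ETH, and fix a rational $w>1$, a constant $1\le c<w$, and $\gamma>0$. No algorithm running in time $n^{O((\log n)^{1-\gamma})}$ has ratio $c$ for weights in $[1,w]$. This holds even if every game is one-against-the-rest and Assumption 1 is satisfied.*

Appendix F completes both proofs. The one-against-the-rest instances in Theorems 5 and 7 let one individual play several games with different weights. Without weights, HWL solve the standard one-against-the-rest problem by finding the root of a single equation in one variable.

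## 5. Discussion and Conclusions

For full games, the global optimality theorem of HWL extends to a fixed home-field or tie parameter up to $\theta=2$ and no further. It extends to no interval of weights $[1,w]$ with $w>1$. Beyond these limits, the worst-case factors of their iteration are $\sigma(\theta)$ and $w^2$. Other polynomial-time methods reduce the first to any constant above one. They reduce the second to $w$, and under ETH no further.

The factors are sharp for the KL distance. Since $l-D$ is a nonnegative constant, the upper bounds also hold for $l$, but we do not claim that they are sharp there. The lower bounds use games with very different counts, so better guarantees may hold when all $n_i$ are equal and no split is repeated. We have also not determined the worst-case factor for the tie model when $\theta$ is estimated.

## Appendix A. Proof of Lemma 1

We first show that $D$ decreases along the whole of each step of the iteration. Regard $A_s$ and $B_s$ as functions of $u=p_s$. Both are sums of terms $a/(u+b)$ with $a,b\ge0$. Hence $uA_s(u)$ is nondecreasing and $B_s(u)$ is nonincreasing. Let $u'=uA_s(u)/B_s(u)$. For $u<v<u'$,
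$$v\big(B_s(v)-A_s(v)\big)\le vB_s(u)-uA_s(u)<0.$$
For $u'<v<u$ both inequalities are reversed. By scale invariance, consecutive iterates are joined by a path in $\Delta$ along which $D$ does not increase. Under Assumption 1, $A_s>0$, so the iterates stay positive.

Choose a closed ball $U$ about $\mathbf p^\circ$ such that $D_0$ and $E$ are finite on $U$, $\min_UD_0>cD_0(\mathbf y)$, and $\mathbf p^\circ$ is the only minimizer of $D_0$ on $U\cap Z$. Let $S$ be the bounding sphere of $U$ in $\Delta$. The compact set $\{\mathbf p\in S:D_0(\mathbf p)\le D_0(\mathbf p^\circ)\}$ does not meet $Z$. So for large $T$,
$$M\equiv\min_S(D_0+TE)>D_0(\mathbf p^\circ).$$
By continuity there are positive vectors $\mathbf p'\in U$ and $\mathbf y'\in\Delta$ with
$$(D_0+TE)(\mathbf p')<M,\qquad c\,(D_0+TE)(\mathbf y')<\min_UD_0.$$

Give each individual a win against the rest with count $\mu>0$, and let $D\ge D_0+TE$ be the resulting objective. For small $\mu$, both displayed inequalities hold with $D$ on the left. The second gives $\min_UD>cD^*$. The first shows that a minimizer of $D$ on $U$ lies off $S$, so it is a local minimum. It also shows that the open set of positive $\mathbf p\in U$ with $D(\mathbf p)<M$ is nonempty. A path that starts in this set and does not increase $D$ cannot reach $S$. ∎

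## Appendix B. Proof of Theorem 2

**The function $f_\tau$.** For $\tau>0$,
$$f_\tau'(x)=\frac{\tau-1}{1+(\tau-1)x}+\frac1{1-x},\qquad f_\tau''(x)=\frac1{(1-x)^2}-\frac{(\tau-1)^2}{(1+(\tau-1)x)^2}.$$
Thus $f_\tau(0)=0$ and $f_\tau'(0)=\tau$. If $\tau\le2$, then $f_\tau$ is convex. If $\tau>2$, then $f_\tau'$ is convex, and $f_\tau''(x)<0$ exactly when $x<(\tau-2)/(2\tau-2)$.

**Part 3.** Both quotients in (6) tend to one as $x\to0$. For $\theta\le2$, convexity makes them at most one. For $\theta>2$, strict concavity makes both exceed one for small $x$.

With $u=\theta x/(1-x)$, the two quotients equal
$$(1-x)\frac{(1+u)\log(1+u)}u\quad\text{and}\quad(1-x)\frac u{\log(1+u)}.$$
Both increase with $u$, so $\lambda$ and $\rho$ are nondecreasing in $\theta$.

The first quotient lies between $(1-x)f_\theta(x)$ and $(1-x)(f_\theta(x)+1)$. Also,
$$\max\{\log(\theta x),\,x\log\theta\}\le f_\theta(x)\le\log\theta-\log(1-x).$$
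Hence $\lambda(\theta)\le2+\log\theta$ and, for $\theta>1$, $\rho(\theta)\le\theta/\log\theta$. Fixing $x$ near zero in the first quotient and near one in the second shows that both bounds are asymptotically attained. So $\sigma(\theta)/\theta\to1$.

**Part 1.** Write $\lambda=\lambda(\theta)$ and $\rho=\rho(\theta)$. Call a nonnegative function $\varphi$ *good* if

$$\varphi(x)+\lambda\varphi'(x)(y-x)\le\lambda\rho\,\varphi(y)\quad\text{for all }x,y\in(0,1),\tag{8}$$

where $x$ ranges over the points of differentiability. Nonnegative constants are good. Goodness is preserved by nonnegative mixtures and by the reflection $x\mapsto1-x$.

It suffices to show that each $K_i$ is a good function of $x_i$. Indeed, (8) then extends by continuity to endpoints where $K_i$ is finite. Summing with weights $n_i$ and using (3) gives $D(\mathbf p)\le\lambda\rho D(\mathbf y)$.

*Step 1: $f=f_\tau$ is good for $0<\tau\le\theta$.* If the tangent at $x$ lies below $f$, the left side of (8) is at most
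$$f(x)+\lambda(f(y)-f(x))\le\lambda f(y).$$
This covers $\tau\le2$. It also covers $\tau>2$ when $f'(x)>\tau=f'(0)$, since convexity of $f'$ then gives $f'\le f'(x)$ on $[0,x]$ and $f'\ge f'(x)$ on $[x,1)$.

In the remaining case $f'(x)\le\tau$. Monotonicity of $\lambda(\cdot)$ and $\rho(\cdot)$ gives $f(x)\le\lambda xf'(x)$ and $f'(x)y\le\tau y\le\rho f(y)$. These imply (8).

*Step 2: $h_a=\max\{f_\tau-f_\tau(a),0\}$ is good for $0\le a<1$ and $0<\tau\le\theta$.* From (5),
$$f_\tau(a+(1-a)\xi)-f_\tau(a)=f_{\tau'}(\xi),\qquad\tau'-1=\frac{(\tau-1)(1-a)}{1+(\tau-1)a}.$$
Here $\tau'$ lies between $1$ and $\tau$. Inequality (8) is invariant under an affine change of variable, so Step 1 gives it for $x>a$ and $y\ge a$. For $y<a<x$, its left side is at most its value at $y=a$, which is at most zero. For $x<a$, its left side is zero.

*Step 3: every $K_i$ is good.* In both models, $K_i=\varphi(x_i)$ with

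$$\varphi(x)=\alpha f_\theta(x)+\beta f_\vartheta(1-x)+\text{constant},\qquad\alpha,\beta\ge0,\quad1\le\alpha+\beta\le2.\tag{9}$$

Here $\alpha$ and $\beta$ are the fractions of outcomes not won by $I_i^+$ and by $I_i^-$, respectively. The parameter $\vartheta$ is $1/\theta$ for home-field advantage and $\theta$ for ties.

With $z=x/(1-x)$, direct calculation gives $\varphi'=\omega f_\theta'$, where
$$\omega(x)=\alpha-\beta\,\frac\vartheta\theta\cdot\frac{\theta+1/z}{z+\vartheta}.$$
The function $\omega$ is nondecreasing. So $\varphi$ decreases up to a minimizer $x_0\in[0,1]$ and increases afterwards.

Let $\varphi_+$ equal $\varphi-\varphi(x_0)$ to the right of $x_0$ and zero elsewhere. Let $d\omega_+$ be the Stieltjes measure of $\max\{\omega,0\}$, with an atom of mass $\alpha$ at zero if $\beta=0$. Then
$$\varphi_+(x)=\int_0^x\max\{\omega(t),0\}f_\theta'(t)\,dt=\int h_a(x)\,d\omega_+(a),$$
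where $h_a$ is formed from $f_\theta$. The same representation holds for the derivatives on $(0,1)$. Hence $\varphi_+$ is good by Step 2.

Reflecting $x$ and exchanging $(\alpha,\theta)$ with $(\beta,\vartheta)$ shows that the corresponding left part $\varphi_-$ is good, because $\vartheta\le\theta$. Finally, $\varphi=\varphi(x_0)+\varphi_++\varphi_-$ and $\varphi(x_0)\ge0$.

**Part 2.** Write $f=f_\theta$. By (6), there are rationals $a,b\in(0,1)$ and $\nu>0$ with
$$c\,\frac{f(b)}{f(a)}<\nu<\frac{\theta b}{af'(a)}.$$
Let $Q$ be a common denominator of $a$ and $b$. Take individuals $1,\ldots,Q$ and $1',\ldots,Q'$.

For all $i,j$, put into $E$ a game with $I^+=\{i,j'\}$ whose frequencies are the model probabilities at $x=1/Q$. Then $Z$ is the segment
$$p_i=(1-t)/Q,\qquad p_{j'}=t/Q,\qquad0\le t\le1.$$
Put into $D_0$ two games lost by $I^+$. In the first, $I^+$ consists of $aQ$ unprimed individuals and the count is $\nu$. In the second, $I^+$ consists of $bQ$ primed individuals and the count is one. On $Z$,
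$$D_0=\nu f(a(1-t))+f(bt).$$
Its derivative at $t=0$ is $\theta b-\nu af'(a)>0$. The ratio of its values at $t=0$ and $t=1$ is $\nu f(a)/f(b)>c$. Lemma 1 applies. ∎

## Appendix C. Proof of Theorem 3, Parts 1 and 2

If $\theta\le2$, each function (9) is convex, which proves part 1.

Let $\theta>2$ and $f=f_\theta$. We reduce from one-in-three satisfiability without negations, which is NP-complete (Garey and Johnson, 1979, problem LO4). The input is a list of triples from $Q$ Boolean variables. The question is whether some assignment makes exactly one variable true in each triple.

Fix constants $x_*,b>0$ with $f''\le-b$ on $[0,x_*]$. On this interval $0<f'\le\theta$. By adding unused variables, we may assume that $Q$ is large. In particular, $2/Q\le x_*$ and
$$\delta\equiv\frac b{25\theta Q^3}<\frac1{10Q}.$$

Create individuals $j$ and $j'$ for each variable $j$. Each individual loses one game as $I^+$ against the rest. These games contribute
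$$D_0(\mathbf p)=\sum_j\big(f(p_j)+f(p_{j'})\big).$$
For each pair $\{j,j'\}$ and each input triple, add a constraint game with that set as $I^+$. Its total count is $T$, and its frequencies are the model probabilities at $x=1/Q$.

The probability that $I^-$ wins has slope at least $1/\theta$ in absolute value. By Pinsker's inequality, a constraint game with $|x-1/Q|>\delta$ costs at least $2T\delta^2/\theta^2$. Choose $T$, polynomial in $Q$, so that all counts are integers and this cost exceeds $\theta+1\ge Qf(1/Q)+1$.

A satisfying assignment $\boldsymbol\xi\in\{0,1\}^Q$ gives the point $p_j=\xi_j/Q$, $p_{j'}=(1-\xi_j)/Q$. Thus $D^*\le Qf(1/Q)$ in that case.

Now suppose that no assignment is satisfying, and let $\mathbf p$ meet all constraints to within $\delta$. Put $\xi_j=p_j/(p_j+p_{j'})$. Then $p_j$ and $p_{j'}$ are within $\delta$ of $\xi_j/Q$ and $(1-\xi_j)/Q$. The sum of the $\xi_j$ over any triple is within $4Q\delta<2/5$ of one. So some $\xi_j$ lies in $[1/5,4/5]$, since otherwise rounding would give a satisfying assignment.

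From $f(0)=0$ and $f''\le-b$,
$$f(\xi/Q)+f((1-\xi)/Q)\ge f(1/Q)+b\,\xi(1-\xi)/Q^2.$$
Consequently,
$$D_0(\mathbf p)\ge Qf(1/Q)+\frac{4b}{25Q^2}-2Q\theta\delta=Qf(1/Q)+\frac{2b}{25Q^2}.$$
The two cases are separated by a gap of order $Q^{-2}$. After all counts are multiplied by a polynomial, an algorithm with ratio $1$ distinguishes them. ∎

## Appendix D. Proof of Theorem 3, Part 3

Adding a quadratic penalty centered at a guess of the optimum makes any game convex. Penalizing all games could cost far more than $D^*$. We therefore penalize only the games that successive convex relaxations fit poorly. Throughout, $C$ denotes constants that depend only on $\theta$.

**One game.** Let $\varphi$ be as in (9), and put $v(x)=x(1-x)$ and $\zeta=1/(4\theta)$. We have $\varphi''\ge-2\theta^2$ and
$$(v\varphi')'=\frac{\alpha\theta}{(1-x+\theta x)^2}+\frac{\beta\vartheta}{(x+\vartheta(1-x))^2}\in[1/\theta,\,2\theta].$$
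Therefore $2\zeta\le v\varphi''\le3\theta$ on $J=\{x\in(0,1):|\varphi'(x)|\le2\zeta\}$.

The quantity $v\varphi''$ is the derivative of $\varphi'$ with respect to the logit of $x$. So $J$ is either empty or a compact interval of logit length at most two. In the latter case, $\varphi'$ rises from $-2\zeta$ to $2\zeta$ on $J$, and $v$ varies on $J$ by a factor of at most $e^2$. The set $J$ is empty exactly when $\alpha\beta=0$.

Call $x$ *steep* if $|\varphi'(x)|\ge\zeta$. We claim that

$$v(y)\le C\big(\varphi(x)+\varphi(y)\big)\quad\text{for all steep }x\text{ and all }y,\tag{10}$$

and that the term $\varphi(x)$ can be dropped if $J$ is empty.

If $J$ is empty, $\varphi$ is nonnegative and monotone with $|\varphi'|>2\zeta$. Hence $\varphi(y)\ge2\zeta v(y)$.

Otherwise, let $x_0\in J$ be the minimizer. Between $x_0$ and a steep $x$, the value $|\varphi'|$ passes from $\zeta/2$ to $\zeta$ over a logit length of at least $\zeta/(6\theta)$. Thus $v(x_0)\le C\varphi(x)$. Moreover,
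$$v(y)\le e^2v(x_0)+\operatorname{dist}(y,J),\qquad\operatorname{dist}(y,J)\le\varphi(y)/(2\zeta).$$
This proves (10).

For nonempty $J$, define a continuously differentiable function $g$ by $g=\varphi$ on $J$ and
$$g'(x)=\begin{cases}\max\{2\zeta,\ \varphi'(x)-2\theta^2(1-x)\}&\text{to the right of }J,\\ \min\{-2\zeta,\ \varphi'(x)+2\theta^2x\}&\text{to the left of }J.\end{cases}$$
Then $g$ is convex, $g\ge2\zeta\operatorname{dist}(\cdot,J)$, and $0\le\varphi-g\le2\theta^2\operatorname{dist}(\cdot,J)$. In particular, $\varphi\le Cg$.

If $x$ is not steep, then $g(y)-g(x)-g'(x)(y-x)\ge\zeta\operatorname{dist}(y,J)$. Hence

$$\varphi(y)-g(y)\le C\big(g(y)-g(x)-g'(x)(y-x)\big).\tag{11}$$

**The algorithm.** Fix integers $R\ge2$ and $t\ge1$. A *guess* is the empirical distribution of a list of $t$ individuals. For each of the $k^{tR}$ sequences of guesses $\mathbf u^1,\ldots,\mathbf u^R$, start with all games unmarked and do the following for $j=1,\ldots,R$.

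1. If $j=1$, mark the games with empty $J$. If $j>1$, mark the unmarked games for which $x_i(\mathbf p^{j-1})$ is steep. Give each newly marked game the center $\hat x_i=x_i(\mathbf u^j)$.
2. Obtain $\mathbf p^j$ by minimizing over $\Delta_\eta$ the convex function
$$H_j=\sum_{i\text{ unmarked}}n_ig_i(x_i)+\sum_{i\text{ marked}}n_i\big(\varphi_i(x_i)+\theta^2(x_i-\hat x_i)^2\big).$$

Among all points computed, return one with the smallest $D$.

**Analysis.** Fix $0<\epsilon<1$. Let $\mathbf y$ minimize $D$ on $\Delta_\eta$, and put $F=D(\mathbf y)+\eta$. We show by induction that some sequence of guesses adds a quadratic penalty of at most $\epsilon F/R$ at $\mathbf y$ in each round.

If this holds through round $j$, then

$$0\le H_j(\mathbf p^j)\le H_j(\mathbf y)+\eta\le(1+\epsilon)F.\tag{12}$$

Hence $D(\mathbf p^j)\le CH_j(\mathbf p^j)\le CF$. Draw the next guess by sampling $t$ individuals independently from $\mathbf y$. By (10), the expected new penalty at $\mathbf y$ is
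$$\frac{\theta^2}t\sum_{i\text{ newly marked}}n_iv(x_i(\mathbf y))\le\frac Ct\big(D(\mathbf p^j)+D(\mathbf y)\big)\le\frac{CF}t.$$
In the first round the same bound holds without the term $D(\mathbf p^j)$. Taking $t=\lceil CR/\epsilon\rceil$ completes the induction.

For this sequence, (12) gives some $j<R$ with $H_{j+1}(\mathbf p^{j+1})-H_j(\mathbf p^j)\le2F/(R-1)$. Since $H_j\le H_{j+1}$ everywhere,
$$H_j(\mathbf p^{j+1})-H_j(\mathbf p^j)-\nabla H_j(\mathbf p^j)^T(\mathbf p^{j+1}-\mathbf p^j)\le\frac{2F}{R-1}+\eta.$$
The left side is a sum of nonnegative terms, one for each game. Every game still unmarked in round $j+1$ is not steep at $\mathbf p^j$. Applying (11) to these games yields
$$D(\mathbf p^{j+1})\le H_{j+1}(\mathbf p^{j+1})+C\Big(\frac{2F}{R-1}+\eta\Big)\le(1+2\epsilon)F+C\eta$$
for a suitable $R=O(1/\epsilon)$. By (4), an inverse polynomial $\eta$ gives ratio $1+2\epsilon$. The running time is $k^{O(1/\epsilon^3)}$ times a polynomial in $n$. ∎

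## Appendix E. The Lower Bound in Theorem 5

**Linear constraints.** Reserve an individual $0$, fix $0<\epsilon<1$, and put $d=(w-1)/(w+1)$. Let $\mathbf h$ have entries in $[-1,1]$, with $h_0=0$. Let individual $0$ play the rest with weights
$$\tfrac12(w+1)(1+dh_j)\in[1,w]$$
and win a fraction $\epsilon$ of the time. The model probability of this win is $p_0/(1+d\,\mathbf h^T\mathbf p)$.

Given several such vectors $\mathbf h$, let $E$ be the sum of the KL distances of their games and of the game for $\mathbf h=\mathbf 0$. Then $E(\mathbf p)=0$ exactly when $p_0=\epsilon$ and all $\mathbf h^T\mathbf p=0$.

More generally, suppose that $E(\mathbf p)\le\delta^2$ with $\delta\le\epsilon/2$. By Pinsker's inequality, both $p_0$ and $p_0/(1+d\,\mathbf h^T\mathbf p)$ are within $\delta$ of $\epsilon$. Thus

$$|p_0-\epsilon|\le\delta,\qquad|\mathbf h^T\mathbf p|\le\frac{8\delta}{d\epsilon}.\tag{13}$$

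**The trap.** Take individuals $0,\ldots,4$ and impose $p_3=\epsilon p_1$ and $p_4=\epsilon p_2$. With $\kappa=(1-\epsilon)/(1+\epsilon)$, the set $Z$ is the segment given by $p_1=\kappa(1-t)$ and $p_2=\kappa t$ for $0\le t\le1$.

Choose $\nu\in(c,w^2)$. Individual 3 loses to the rest with count $\nu$, in a game where individual 1 has weight $w$. Individual 4 loses to the rest with count one, in a game where individual 2 has weight $w$. All other weights in these two games are one. On $Z$,
$$D_0=-\nu\log\Big(1-\frac{\epsilon p_1}{1+(w-1)p_1}\Big)-\log\Big(1-\frac{\epsilon p_2}{1+(w-1)p_2}\Big).$$
As $\epsilon\to0$, the function $D_0/\epsilon$ converges in $C^1[0,1]$ to
$$\frac{\nu(1-t)}{1+(w-1)(1-t)}+\frac t{1+(w-1)t}.$$
This limit has derivative $1-\nu/w^2>0$ at $t=0$. Its values at $t=0$ and $t=1$ are $\nu/w$ and $1/w$. Lemma 1 therefore applies for small $\epsilon$. ∎

## Appendix F. Proofs of Theorems 6 and 7

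**Theorem 6.** It remains to give the quasi-polynomial algorithm. Fix a rational $0<\epsilon<1$, and let $\mathbf y$ minimize $D$ on $\Delta_\eta$. Sample $t=\lceil w^2\epsilon^{-2}\log(2m)\rceil$ individuals independently from $\mathbf y$, and let $\mathbf u$ be their empirical distribution. By Hoeffding's inequality and a union bound, with positive probability $|s_i(\mathbf u)-s_i(\mathbf y)|\le\epsilon$ for all $i$.

For each of the $k^t$ possible samples, minimize the convex function
$$G_{\mathbf u}(\mathbf p)=\sum_in_i\frac{s_i(\mathbf p)}{s_i(\mathbf u)}K_i(\mathbf p)$$
over $\{\mathbf p\in\Delta_\eta:|s_i(\mathbf p)-s_i(\mathbf u)|\le\epsilon\ \forall i\}$, if this polytope is nonempty. On it, $(1-\epsilon)D\le G_{\mathbf u}\le(1+\epsilon)D$. One of these polytopes contains $\mathbf y$. Returning the best point found gives ratio $(1+\epsilon)/(1-\epsilon)$ in time $n^{O(\log n)}$. ∎

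**Theorem 7.** A *free game* consists of finite question sets $U,V$, answer sets $A,B$, and a predicate $\Pi:U\times V\times A\times B\to\{0,1\}$. Its size is $L=|U||V||A||B|$. Its value is the maximum, over maps $a:U\to A$ and $b:V\to B$, of the mean of $\Pi(u,v,a(u),b(v))$ on $U\times V$. Randomizing the answers cannot increase this maximum.

We use the following result of Aaronson et al. (2014).

> Assume ETH. For all fixed $\epsilon,\gamma\in(0,1)$, no deterministic algorithm running in time $L^{O((\log L)^{1-\gamma})}$ distinguishes free games of value $1$ from free games of value at most $\epsilon$.

Put $\kappa=(1-\epsilon)/(1+\epsilon)$ and
$$M_{\rm yes}=\frac\epsilon{(1-\epsilon)w},\qquad M_{\rm no}=\epsilon\kappa(1-w\epsilon)-\epsilon^2.$$
As $\epsilon\to0$, we have $M_{\rm no}/M_{\rm yes}\to w$. Fix $\epsilon$, the reciprocal of an integer, so that $M_{\rm no}>cM_{\rm yes}$.

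*Construction.* The individuals are $0$, the pairs $(u,a)\in U\times A$, and the pairs $(v,b)\in V\times B$. Write $W=\sum_{v,b}p_{v,b}$. Let $E$ be the function of Appendix E for the constraints
$$\sum_ap_{u,a}=\frac{\epsilon W}{|U|}\quad(u\in U),\qquad\sum_bp_{v,b}=\frac W{|V|}\quad(v\in V).$$
Its zero set $Z$ consists of the points
$$p_0=\epsilon,\qquad p_{u,a}=\frac{\epsilon\kappa\,\alpha_u(a)}{|U|},\qquad p_{v,b}=\frac{\kappa\,\beta_v(b)}{|V|},$$
where the $\alpha_u$ and $\beta_v$ are probability distributions on answers.

Each individual $(u,a)$ loses one game against the rest. In that game, $(v,b)$ has weight $w$ if $\Pi(u,v,a,b)=1$, and all other weights are one. These games contribute
$$D_0(\mathbf p)=-\sum_{u,a}\log\Big(1-\frac{p_{u,a}}{s_{u,a}(\mathbf p)}\Big)\ \ge\ \Lambda(\mathbf p)\equiv\sum_{u,a}\frac{p_{u,a}}{s_{u,a}(\mathbf p)}.$$
On $Z$ we have $s_{u,a}=1+(w-1)\kappa z_{u,a}$, where
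$$z_{u,a}=\frac1{|V|}\sum_{v,b}\beta_v(b)\Pi(u,v,a,b).$$
The instance has objective $D=D_0+TE$, where $T$ is a multiple of $1/\epsilon$ chosen below.

*Value one.* Take the point of $Z$ given by perfect strategies. Whenever $p_{u,a}>0$, we have $z_{u,a}=1$ and so $s_{u,a}\ge w\kappa$. Since $-\log(1-x)\le x/(1-\epsilon)$ on $[0,\epsilon]$,
$$D^*\le\frac{\epsilon\kappa}{(1-\epsilon)w\kappa}=M_{\rm yes}.$$

*Value at most $\epsilon$.* On $Z$, the sum $\sum_{u,a}p_{u,a}z_{u,a}$ is $\epsilon\kappa$ times the success probability of the randomized strategies $\alpha,\beta$. Using $1/s\ge2-s$, we get
$$\Lambda(\mathbf p)\ge\sum_{u,a}p_{u,a}(1-wz_{u,a})\ge\epsilon\kappa(1-w\epsilon)\qquad(\mathbf p\in Z).$$

Now take any $\mathbf p\in\Delta$. If $E(\mathbf p)>1/T$, then $D(\mathbf p)>1>M_{\rm no}$. Otherwise, for $T\ge4/\epsilon^2$, (13) shows that every constraint holds to within $O(T^{-1/2})$. Summing the constraints for $U$ and using $\sum_jp_j=1$ gives $|W-\kappa|=O(LT^{-1/2})$.

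It follows that $p_0$ and the group totals $\sum_ap_{u,a}$ and $\sum_bp_{v,b}$ differ from their values on $Z$ by $O(LT^{-1/2})$ altogether. Rescale each group to its correct total, filling any group of zero mass arbitrarily. This gives $\mathbf p'\in Z$ with $\|\mathbf p-\mathbf p'\|_1=O(LT^{-1/2})$.

Every $s_{u,a}$ is at least one and changes by at most $(w-1)\|\mathbf p-\mathbf p'\|_1$. Hence $|\Lambda(\mathbf p)-\Lambda(\mathbf p')|\le w\|\mathbf p-\mathbf p'\|_1$. A suitable $T=O(L^2)$ makes this at most $\epsilon^2$. Thus $D^*\ge M_{\rm no}$.

*Conclusion.* All games are one-against-the-rest, and the instance has size polynomial in $L$. The gap $M_{\rm no}-cM_{\rm yes}$ is a positive constant. Multiply the counts by a polynomial and add the wins required by Assumption 1, as in Section 2.3. The value of $D$ at the output of an algorithm with ratio $c$ then distinguishes the two cases. The quoted result rules out the stated running time. ∎
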